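\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\title{Uniqueness of ensemble volume\\ from a single exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Hall's theorem that a continuous measure of
ensemble volume obeying five geometric postulates is proportional to the
exponential of the entropy, wherever the entropy is defined. One partial
exchange of two systems, followed by one integration, determines how the
volume of a mixture changes when a non-overlapping component is replaced.
This reduces the problem to uniform ensembles. The same argument serves for
discrete, continuous and quantum ensembles, and needs no typical sequences.
For volumes that are positive and finite on finite mixtures of uniform
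ensembles, the fifth postulate (uniformity) is not needed either.

PACS Numbers: 03.67.-a, 05.20.-y, 89.70.Cf
\end{abstract}

\section{INTRODUCTION}

The purpose of this paper is twofold. The main aim is to give a short,
self-contained proof of a theorem of Hall \cite{hall,eprint}: up to
normalisation, the exponential of the entropy is the only continuous measure
of the ``volume'' of a classical or quantum ensemble which obeys five
geometric postulates. The other aim is to confirm Hall's suggestion that
four of the postulates are enough, volumes being understood as positive.

Hall's proof applies the postulates to a large number of copies of a finite
distribution. A set of typical sequences with four specified properties is
constructed, and upper and lower bounds for the volume are obtained by
separate approximations. The result is then carried over in turn to
infinite, quantum and continuous ensembles.

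There is also an older line of work. Acz\'el, Forte and Ng showed, without
assuming continuity, that a symmetric, expansible, additive and subadditive
function of finite distributions is a combination of the Shannon and Hartley
entropies \cite{afn} (see \cite{jaksic} for an exposition). Related
characterisations were given by Ochs for density operators \cite{ochs}, and
by Forte and Sastri for probability densities \cite{fs}.

More recently, M\"uller and Pastena obtained a version of the
Acz\'el--Forte--Ng theorem for continuous functions from a theorem on
catalytic majorisation \cite{mp}, and Boes {\it et al.}\ obtained a
finite-dimensional quantum counterpart \cite{boes} (see also
\cite{wilming}). Li, Chen and Asoodeh derived a variant for monotone
functions from an asymptotic coding theorem \cite{lca}.

The present proof is closest to that of Acz\'el, Forte and Ng. Its one
inequality, Eq.~(\ref{key}), extends their basic inequality from a pair of
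outcomes to an arbitrary set or subspace of finite size. The simplification
lies in noticing that, in this form and for a continuous volume, the
inequality can be {\it integrated} directly to give an exact identity.
Shannon's device of refining a distribution into a uniform one
\cite{shannon} then produces the entropy.

The following section illustrates the method on the smallest useful example.
The postulates and the theorem are stated in Sec.~III, where the proof is
also compared with earlier ones, and conclusions are drawn in Sec.~IV. The
complete proof is in the Appendix.

\section{A THREE-POINT EXAMPLE}

Consider distributions on three points, with units chosen so that a
distribution spread evenly over $m$ points has volume $m$. The proof rests
on the following rule: {\it if a component of weight $\lambda$ is replaced
by one having $r$ times its volume, and neither overlaps the rest of the
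mixture, then the volume of the mixture is multiplied by $r^\lambda$}.

For example, let $\rho=(\frac23,0,\frac13)$. Spreading the weight $\frac23$
evenly over the first two points doubles the volume of that component, and
turns $\rho$ into $(\frac13,\frac13,\frac13)$. Hence $2^{2/3}V(\rho)=3$, or
\[
V(\rho)=(3/2)^{2/3}\,3^{1/3},
\]
which is the exponential of the entropy of $\rho$.

The rule itself comes from bringing in a second system, confined to the
first two points, and exchanging the two systems whenever the first also
lies on these points. The first system thereby has its component replaced
{\it completely}, while the distribution of the second moves only a {\it
fraction} $\lambda$ of the way towards the discarded component. This
fraction becomes the exponent in the rule.

\section{ENSEMBLE VOLUME}

\subsection{Notation}

Following \cite{hall}, $\Gamma$ denotes a discrete set, a continuous space
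\cite{measure}, or a Hilbert space, and $\Tr$ denotes the corresponding sum,
integral or trace. An ensemble $\rho$ on $\Gamma$ is a probability
distribution, probability density or density operator. Two spaces of the
same type have a composite $\Gamma_{12}$, their Cartesian or tensor product.
Uncorrelated ensembles on $\Gamma_{12}$ are written $\rho_1\otimes\rho_2$,
and the {\it projections} of an ensemble on $\Gamma_{12}$ are its marginals
or reduced operators. Ensembles with $\Tr[\rho\rho']=0$ are {\it
non-overlapping}.

A {\it region} is a measurable subset or a subspace $A$ whose size
$|A|=\Tr[1_A]$ is positive and finite, where $1_A$ is the indicator function
or projector. For subspaces, ``disjoint'', ``union'', ``complement'' and
$A\times B$ mean orthogonal, span, orthogonal complement and $A\otimes B$.
The {\it uniform} ensemble on $A$ is $u_A=1_A/|A|$, and a finite mixture of
uniform ensembles will be called {\it simple}.

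The entropy $S(\rho)=-\Tr[\rho\ln\rho]$ may take the values $\pm\infty$. It
is undefined only for those continuous densities for which the positive and
negative parts of the integral both diverge.

\subsection{Postulates and continuity}

A measure of volume assigns a value $V(\rho)\in[0,\infty]$ to each ensemble,
which is positive and finite for simple ensembles \cite{zero}. Hall's
postulates are as follows.

{\it (i) Invariance:} $V$ is unchanged by permutations, measure-preserving
transformations or unitary transformations of $\Gamma$, according to type.

{\it (ii) Cartesian property:} $V(\rho_1\otimes\rho_2)=V(\rho_1)V(\rho_2)$.

{\it (iii) Projection property:} $V(\rho)\le V(\rho_1)V(\rho_2)$ when $\rho$
has projections $\rho_1$ and $\rho_2$.

{\it (iv) Additivity:} Mixing $m$ non-overlapping ensembles of common volume
$v$ with equal weights gives volume $mv$.

{\it (v) Uniformity:} Mixing them with any weights gives volume at most
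$mv$.

In \cite{hall} continuity is taken with respect to the distance
$\Tr|\rho-\rho'|$. Only two consequences of such continuity are needed here,
each concerning one fixed space.

{\it (C1)} If $\rho_0$ and $\rho_1$ are simple, then
$V((1-t)\rho_0+t\rho_1)$ is continuous for $0\le t\le1$.

{\it (C2)} If $S(\rho)$ is defined, and $a_1\le a_2\le\dots$ are positive
multiples of simple ensembles which increase pointwise to $\rho$, then
$V(a_k/\Tr[a_k])\to V(\rho)$. In the quantum case this is required only when
$\rho$ and the $a_k$ are diagonal in a common basis, and ``pointwise''
refers to the diagonal entries.

Assuming only (C1) and (C2) makes the theorem stronger. It also keeps it
from being vacuous on infinite spaces, where $e^S$ is itself discontinuous
with respect to $\Tr|\rho-\rho'|$. The function $e^S$ does satisfy (C1),
since only a finite partition or a finite-dimensional subspace is involved,
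and it satisfies (C2) by Step 4 of the Appendix.

\subsection{Derivation}

The following result is established in the Appendix.

{\it Theorem:} Let $V$ be a measure of volume which satisfies (i)--(iv) and
is continuous, or merely satisfies (C1) and (C2). Then there are constants
$K(\Gamma)>0$ such that
\begin{equation}\label{theo}
V(\rho)=K(\Gamma)\,e^{S(\rho)}
\end{equation}
for every discrete, continuous or quantum ensemble $\rho$ on $\Gamma$ whose
entropy is defined, and
\begin{equation}\label{kgam}
K(\Gamma_{12})=K(\Gamma_1)K(\Gamma_2).
\end{equation}

The main step is the rule used in Sec.~II, which needs only (i)--(iii) and
(C1).

{\it Replacement rule:} Let $\sigma_0$, $\sigma_1$ and $\tau$ be simple
ensembles on $\Gamma$, with $\tau$ overlapping neither $\sigma_0$ nor
$\sigma_1$. Then for $0<\lambda\le1$,
\begin{equation}\label{rule}
\frac{V(\lambda\sigma_1+(1-\lambda)\tau)}{V(\lambda\sigma_0+(1-\lambda)\tau)}
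=\left[\frac{V(\sigma_1)}{V(\sigma_0)}\right]^{\lambda}.
\end{equation}

Thus the first three postulates fix how the volume changes when a component
is replaced. Additivity serves only to fix the volumes of uniform ensembles.

\subsection{Comparisons}

First, the proof in \cite{hall} needs the law of large numbers, a count of
typical sequences, and two separate approximation estimates. None of these
appears here. That proof also compares ensembles on $\Gamma^L$ as
$L\to\infty$, and so requires continuity with some uniformity in $L$. This
is a real additional requirement. The bound $V\le Ke^S$ is obtained there
without postulate (iii), yet the R\'enyi volumes
$(\Tr[\rho^{1+\alpha}])^{-1/\alpha}$ with $-1<\alpha<0$ satisfy the other
four postulates, are continuous on every finite set, and violate the bound.
No uniformity of this kind is required below.

Second, the argument of Acz\'el, Forte and Ng proceeds from the two-outcome
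case of Eq.~(\ref{key}), through concavity and differentiability properties
of the binary entropy, to a recursion that must then be solved. In
\cite{jaksic} it takes eight steps. Here a single integration gives
Eq.~(\ref{rule}), from which the volume is read off. Their theorem has the
merit of covering discontinuous functions, which lie outside Hall's theorem
and are not treated in this paper.

Finally, the characterisations in \cite{mp,boes,lca} are corollaries of
substantial theorems on catalysis or coding. For example, \cite{mp} builds
on the Klimesh--Turgut criterion for catalytic majorisation. Beyond
elementary calculus, the Appendix uses only the diagonalisation of density
operators, monotone convergence, and the equivalence of continuous regions
of equal size \cite{measure}. The last of these is used in \cite{hall} as
well.

\section{CONCLUSIONS}

For a continuous measure of volume, the invariance, Cartesian and projection
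properties determine exactly how the volume of a simple ensemble responds to
the replacement of a non-overlapping component. Together with additivity and
continuity, this yields the exponential of the entropy for discrete,
continuous and quantum ensembles at once. The projection property is applied
just once, to a pair of systems, and for positive volumes the uniformity
property is not used.

\section*{APPENDIX}

The theorem and the replacement rule of Sec.~III.C are proved here, in the
notation of Sec.~III.A.

\medskip
{\it Step 1: Uniform ensembles.}
Regions of $\Gamma$ of equal size are related by a transformation of the
kind in (i) \cite{measure}, so $V(u_A)=v(|A|)$ for some function $v$.
Cutting a region into $m$ parts of equal size $s$ gives $v(ms)=mv(s)$, by
(iv). Hence $v(s)/s$ has a single value $K(\Gamma)$ for all rational sizes
$s$. Irrational sizes occur only in the continuous case, where any region is
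an increasing union of regions of rational size, so that (C2) applies. Thus
for every region
\begin{equation}\label{flat}
V(u_A)=K(\Gamma)\,|A| .
\end{equation}
Since $u_{A\times B}=u_A\otimes u_B$, Eq.~(\ref{kgam}) follows from (ii).

\medskip
{\it Step 2: The replacement rule.}
For $0\le t\le1$ put
\[
\sigma_t=(1-t)\sigma_0+t\sigma_1,\qquad
\rho_t=\lambda\sigma_t+(1-\lambda)\tau .
\]
The functions $f(t)=\ln V(\sigma_t)$ and $g(t)=\ln V(\rho_t)$ are continuous
by (C1). Let $A$ be the union of the supports of $\sigma_0$ and $\sigma_1$,
so that $\tau$ is supported on the complement of $A$. Consider the
transformation of $\Gamma\times\Gamma$ which exchanges the two factors on
$A\times A$ and is the identity on the complement of $A\times A$. It is of
the kind in (i), and it maps
\[
\rho_{t+h}\otimes\sigma_t\;\longmapsto\;
\lambda\,\sigma_t\otimes\sigma_{t+h}+(1-\lambda)\,\tau\otimes\sigma_t
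\]
for $0<h<1$ and $0\le t\le1-h$. The ensemble on the right has projections
$\rho_t$ and $\sigma_{t+\lambda h}$. Hence (i)--(iii) give
$V(\rho_{t+h})V(\sigma_t)\le V(\rho_t)V(\sigma_{t+\lambda h})$, that is,
\begin{equation}\label{key}
g(t+h)-g(t)\le f(t+\lambda h)-f(t).
\end{equation}
On integrating over $0\le t\le1-h$, everything cancels except at the ends:
\[
\int_{1-h}^{1}g-\int_0^{h}g\;\le\;
\int_{1-h}^{1-h+\lambda h}f-\int_0^{\lambda h}f .
\]
Dividing by $h$ and letting $h\to0$ gives $g(1)-g(0)\le\lambda[f(1)-f(0)]$.
Interchanging $\sigma_0$ and $\sigma_1$ gives the reverse inequality, and
Eq.~(\ref{rule}) is proved.

\medskip
{\it Step 3: Ensembles with commensurate values.}
Suppose that
\begin{equation}\label{step}
\rho=Z^{-1}\sum_i n_i1_{A_i}=\sum_i p_i\,u_{A_i},\qquad p_i=n_i|A_i|/Z,
\end{equation}
for finitely many disjoint regions $A_i$ and positive integers $n_i$, where
$Z=\sum_in_i|A_i|$. Take a space $\Gamma'$ of the same type containing
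$N=\max_in_i$ disjoint regions of some common size $b$, and let $B_n$ be the
union of the first $n$ of them. (A power of $\Gamma$ will do, unless
$\Gamma$ has only one point or dimension, in which case Step 1 already
proves the theorem.)

In the mixture $\rho\otimes u_{B_1}=\sum_ip_i\,u_{A_i\times B_1}$, replace
the components $u_{A_i\times B_1}$ by $u_{A_i\times B_{n_i}}$, one at a
time. Components with different $i$ never overlap, so by Eqs.~(\ref{rule})
and (\ref{flat}) the $i$th replacement multiplies the volume by $n_i^{p_i}$
(trivially so if there is only one component). The final mixture takes the
same value $p_i/(|A_i|n_ib)=1/(Zb)$ on every $A_i\times B_{n_i}$. It is
therefore the uniform ensemble $u_R$ on a region $R$ of size $Zb$. By (ii)
and Eqs.~(\ref{kgam}) and (\ref{flat}),
\[
V(\rho)\,K(\Gamma')\,b\,\prod_in_i^{p_i}=V(u_R)=K(\Gamma)K(\Gamma')\,Zb .
\]
Hence $V(\rho)=K(\Gamma)\prod_i(Z/n_i)^{p_i}=K(\Gamma)e^{S(\rho)}$.

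\medskip
{\it Step 4: General ensembles.}
Let $S(\rho)$ be defined, and round down the values (or eigenvalues) of
$\rho$ by setting
\[
a_k=\min\{k,\;2^{-k}\lfloor2^k\rho\rfloor\},\qquad t_k=\Tr[a_k].
\]
Then $a_k$ increases to $\rho$, and $t_k\to1$. Each $a_k$ takes finitely
many values, all multiples of $2^{-k}$, and has support of size at most
$2^k$. So for large $k$ the ensemble $a_k/t_k$ has the form (\ref{step}),
and (C2) and Step 3 give
\[
V(\rho)=K(\Gamma)\lim_{k\to\infty}e^{S(a_k/t_k)} .
\]
Let $\eta_+$ and $\eta_-$ be the positive and negative parts of $-x\ln x$.
Both $x+\eta_+(x)$ and $\eta_-(x)$ are continuous, non-negative and
non-decreasing for $x\ge0$. Monotone convergence therefore gives
$\Tr[\eta_\pm(a_k)]\to\Tr[\eta_\pm(\rho)]$, as it does for any sequence of
the kind in (C2). At most one of these two limits is infinite, so
\[
S(a_k/t_k)=\ln t_k+t_k^{-1}\,\Tr[\eta_+(a_k)-\eta_-(a_k)]\;\to\;S(\rho).
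\]
This proves Eq.~(\ref{theo}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zero} If postulate (v) is retained, one may allow zero volumes,
with $K(\Gamma)\ge0$ in the theorem. Step 1 of the Appendix does not use
positivity. If $K(\Gamma)=0$, then (v) gives $V=0$ for simple ensembles on
$\Gamma$, since these are mixtures of non-overlapping uniform ones, and (C2)
extends this to all ensembles whose entropy is defined. If $K(\Gamma)>0$,
take $\rho$ and $u_R$ as in Step 3, with $\Gamma'$ a power of $\Gamma$. The
first projection of $u_R$ is $\rho$, and the second has volume at most
$K(\Gamma')Nb$ by (v). Hence (iii) gives
$V(\rho)\ge K(\Gamma)Z/N=K(\Gamma)/\max\rho$. By (C2) this bound extends to
all simple ensembles. Thus positivity holds on $\Gamma$, and likewise on its
powers, which are the only spaces needed in Steps 2--4.
\end{thebibliography}

\end{document}
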